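# Fluctuations of the Recoverability Probability in Sparse Blind Source Separation With a Gaussian Mixing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—In underdetermined blind source separation (BSS), $m$ sparse sources are estimated from $n$ mixtures by 1-norm minimization. For a given mixing matrix, the recoverability probability is the fraction of the sign vectors with $l$ nonzero entries that are recovered. Li, Amari, Cichocki, and Guan observed, without an error bound, that this fraction hardly depends on the sample of a random mixing matrix. This paper determines the size and the law of that dependence when the entries are independent standard Gaussian variables and $n/m$ stays away from 0 and 1. The variance is $O(m^{-2})$ uniformly in $l$. In the critical window of the phase transition, this order is attained with an explicit constant, and a central limit theorem holds. There the fluctuation is, to leading order, a negative multiple of one statistic: the centered sum of the squared diagonal entries of the projection onto the row space. A corresponding limit theorem is obtained for sources whose entries are active independently.**

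***Index Terms*—Blind source separation (BSS), central limit theorem, linear programming, random polytopes, recoverability, sparse representation.**

## I. Introduction

Sparse representation makes it possible to separate more sources than there are sensors. Once the mixing matrix $A\in R^{n\times m}$, $n<m$, is known, a source vector $s^*$ is estimated by solving

$$(P_1)\qquad \min\|s\|_1,\quad\text{s. t. } As=As^*.$$

We say that $s^*$ is recovered if it is the unique solution. This depends only on the sign vector of $s^*$. Let $P_l(A)$ be the fraction of the $2^l\binom ml$ sign vectors with $l$ nonzero entries that are recovered. For a random matrix, put $P(n,m,l)=E\,P_l(A)$.

The main conclusion of Li, Amari, Cichocki, and Guan [1, eq. (19)] is that

$$P_l(A)\approx P(n,m,l)\quad\text{for most }A, \tag{1}$$

so that one sample of $A$ suffices to estimate $P(n,m,l)$. They formulated (1) for uniformly distributed entries and, in their Remark 5, for other symmetric distributions such as the Gaussian. Their argument rests on a sketched claim that most pairs of recovery events are nearly uncorrelated, and it gives no error bound.

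The mean is now well understood. Almost surely, $2^l\binom ml P_l(A)$ is the number of $(l-1)$-dimensional faces of the image of the cross-polytope under $A$ [2], and its Gaussian expectation is a sum of products of angles [3]. The mean has a phase transition [2], [4] and follows a normal distribution function across a window of width of order $\sqrt m$ [5]. The location of the transition is the same for many matrices with independent entries [6], [7], and for deterministic matrices satisfying a condition on the row-space projection [8].

These results imply (1) away from the transition, where both sides are close to 0 or to 1. Inside the window, they give only the trivial bound $\operatorname{Var}P_l(A)\le P(n,m,l)(1-P(n,m,l))$. Variance asymptotics and central limit theorems for face numbers of Gaussian polytopes are known in fixed dimension [9], [10], but we know of none when the dimension is proportional to the number of points.

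In this paper, we find the error in (1) for Gaussian matrices with $\gamma=n/m$ bounded away from 0 and 1. Let $\Pi=A^T(AA^T)^{-1}A$ and

$$T=\sum_{j=1}^m(\Pi_{jj}-\gamma)^2. \tag{2}$$

We prove that, in the window, $P_l(A)-P(n,m,l)$ is an explicit multiple of $T-ET$ up to a smaller remainder. It is asymptotically normal, and its standard deviation has exact order $1/m$.

The proof uses several existing ideas. Bounding a variance by the overlap of two optimizers is familiar from disordered systems [11]. We compute the overlap with a two-point Kac–Rice formula [12], as is done for critical points of spin glasses in [13]. Our one-point formula is related to the integral geometry of subspaces touching a cone [14]. We also use Gordon's escape theorem [15] and Meckes's normal approximation for eigenfunctions [16]. The new step is a two-point calculation precise enough to show that the gradient of a smoothed version of $P_l$ is asymptotically proportional to the gradient of $T$.

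Section II introduces the notation and a linear program that decides recoverability. Section III contains the main results, Section IV gives two examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

*Assumption 1:* The entries of $A$ are independent $N(0,1)$ variables, $\gamma=n/m\in[\gamma_0,1-\gamma_0]$ for a fixed $\gamma_0>0$, and $m$ is sufficiently large.

Only the row space $W$ of $A$ matters, so the results apply to any matrix whose row space is uniformly distributed. We take $1\le l\le n$, since otherwise $P_l(A)$ is almost surely constant.

Positive constants $c,C$ depend only on $\gamma_0$, and $\tilde O(f)$ means $O(f\log^Cm)$. A quantity is *negligible* if it is $O(m^{-D})$ for every $D$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Pi_X$ for the projection onto a subspace or convex cone $X$. The vector $x_I$ is $x$ with the entries outside $I$ set to zero, and $A_I$ is the submatrix of columns in $I$. Products of vectors without a dot are entrywise, and $\langle x\rangle=m^{-1}\sum_jx_j$.

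Let $\varphi$ be the density of a standard normal variable $g_1$. Put $M_0(r)=\Pr(|g_1|>r)$ and $M_k(r)=E(|g_1|-r)_+^k$ for $k\ge1$. With $\varepsilon=l/m$, the transition curve is

$$\psi=\psi(\varepsilon)=\min_{r\ge0}\,[\varepsilon(1+r^2)+(1-\varepsilon)M_2(r)].$$

Let $\tau$ be the minimizer, write $M_k=M_k(\tau)$, and define

$$\sigma^2=(1-\varepsilon)M_2(1+\tau^2-M_2),\qquad \zeta=\frac{n-m\psi}{\sigma\sqrt m}.$$

Integration by parts gives $M_1=2\varphi(\tau)-\tau M_0$, $M_2=M_0-\tau M_1$, and $M_3=2M_1-\tau M_2$. Together with stationarity at $\tau$, these yield

$$\begin{aligned}(1-\varepsilon)M_1&=\varepsilon\tau,&\varepsilon+(1-\varepsilon)M_0&=\psi,\\ 2(1-\varepsilon)\varphi(\tau)&=\tau\psi,&(1-\varepsilon)M_3-\varepsilon(\tau^3+3\tau)&=-\tau\psi.\end{aligned} \tag{3}$$

The range of interest is

$$|n-m\psi(\varepsilon)|\le\sqrt m\log m. \tag{4}$$

The function $\psi$ increases continuously from 0 to 1, and $\psi(\varepsilon)>\varepsilon$ on $(0,1)$. Hence, under (4), each of $\varepsilon$, $\gamma-\varepsilon$, $\tau$, and $\sigma$ lies in $[c,C]$.

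We shall use the following known results.

- **(F1)** [18]. If $\varpi$ is a uniform permutation and $|a_{jk}|\le b$, then $\sum_ja_{j\varpi(j)}$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/(mb^2)}$. The same holds for a sum of $m$ independent variables bounded by $b$.
- **(F2)** [19, Ch. 5]. For a uniform subspace $W$ and $f$ in the Sobolev space $H^1$, we have $\operatorname{Var}f\le(C/m)E|\nabla f|^2$. If $f$ is $b$-Lipschitz, then $\Pr(|f-Ef|>s)\le2e^{-cms^2/b^2}$.
- **(F3)** [15]. Let $\mathcal S$ be a closed subset of the unit sphere with $E\sup_{x\in\mathcal S}g\cdot x\le\sqrt{k-1}-s$, where $g$ is standard Gaussian and $s>0$. A uniform subspace of codimension $k$ meets $\mathcal S$ with probability at most $Ce^{-cs^2}$.
- **(F4)** [4, Thm. II and Prop. 4.5]. If $|n-m\psi|\ge(s+2)\sqrt m$ with $s>0$, then $P(n,m,l)$ is within $4e^{-s^2/8}$ of 0 or of 1.

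Here $\nabla f$ is the matrix $X=(I-\Pi)X\Pi$ such that $\frac{d}{ds}f(e^{s\Xi}W)|_{s=0}=\operatorname{tr}(X^T\Xi)$ for every skew-symmetric $\Xi$.

Now let $t$ be a sign vector with support $S$ of size $l<n$. By linear programming duality,

$$\theta:=\min\{\|z_{S^c}\|_\infty:z\in W,\ z_S=t\}=\max\{-t\cdot y:y\in W^\perp,\ \|y_{S^c}\|_1\le1\}.$$

The vector $t$ is recovered exactly when $t\cdot y+\|y_{S^c}\|_1>0$ for all nonzero $y\in W^\perp$. Almost surely, this means $\theta<1$; see also [1, Thm. 1] and [17].

Almost surely, all $n\times n$ minors of $A$ are nonzero. Every vertex of the maximization problem then has a support $B\supset S$ of size $n+1$. After normalizing this vertex, the optimality conditions are

$$\begin{gathered}\bar z\in W,\quad \bar y\in W^\perp,\quad|\bar y|=1,\quad\operatorname{supp}\bar y=B,\quad\bar z_S=t,\\ \bar z_j=\theta\operatorname{sign}\bar y_j\ \ (j\in B\setminus S),\qquad|\bar z_j|<\theta\ \ (j\notin B).\end{gathered} \tag{5}$$

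The last inequalities are almost surely strict: for each candidate vertex, $\bar z=A^Tw$ with $w\ne0$ and $\theta$ determined by $A_B$, which is independent of the other columns. By complementary slackness, (5) has exactly one solution.

Put $z=\sqrt m\,\bar z/|\bar z|$ and $y=\sqrt m\,\bar y$. We call $\omega=(t,\theta,B,z,y)$ the *configuration* of $t$. Note that

$$\langle z^2\rangle=\langle y^2\rangle=1,\qquad\langle zy\rangle=\langle zy1_B\rangle=0. \tag{6}$$

Along $e^{s\Xi}W$ we have $\dot{\bar z}-\Xi\bar z\in W$ at $s=0$. Taking the inner product with $\bar y$ gives $\dot\theta\|\bar y_{S^c}\|_1=\bar y^T\Xi\bar z$. Thus

$$\nabla\theta=\rho\,yz^T,\qquad\rho=\frac{|\bar z|}{m\|\bar y_{S^c}\|_1}.$$

From now on, $t$ is uniform and independent of $A$. Since $P_l$ is piecewise constant, we smooth it. Let $\eta=m^{-10}$, let $h$ be the uniform density on $[1-\eta,1+\eta]$, and set

$$\tilde P=E_t\int_\theta^\infty h(r)\,dr,\qquad\text{so that}\qquad\nabla\tilde P=-E_t[h(\theta)\rho\,yz^T]. \tag{7}$$

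Finally, define a measure on configurations by $\int f\,d\lambda=E[h(\theta)\rho f(\omega)]$, and let $|\lambda|$ be its total mass.

## III. Fluctuations Under a Random Mixing Matrix

We begin with the statistic (2).

*Lemma 1:* We have $ET=2n(m-n)/(m(m+2))$,

$$\operatorname{Var}T=\frac{8n(n+2)(m-n)(m-n+2)}{(m+1)(m+2)^2(m+4)(m+6)},$$

and $E|\nabla T|^2=4(m+2)\operatorname{Var}T$. Under Assumption 1, the total variation distance between $(T-ET)/\sqrt{\operatorname{Var}T}$ and $N(0,1)$ is $O(m^{-1/2})$.

See Appendix I for the proof.

In Lemmas 2–4 and Proposition 1, we suppose that Assumption 1 and (4) hold. Call a configuration *regular* if it has the following properties, with suitable fixed constants.

- **(R1)** The entries of $z$ and $y$ are at most $C\log m$ in modulus, $\langle y^4\rangle\le C$, and $|z_B|^2,|z_{B^c}|^2\ge cm$.
- **(R2)** $\alpha:=\langle z^3y\rangle=\tilde O(m^{-1/2})$ and $\beta:=\langle zy^3\rangle=-\tau^2/\sqrt{\gamma(1-\gamma)}+\tilde O(m^{-1/2})$.
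- **(R3)** $\min_a|y_I-at_I|^2\ge cm$ for every $I\subset S$ with $|I|\ge\varepsilon(1-\gamma)m/2$.

For a regular configuration,

$$(1-\gamma)\alpha-\gamma\beta=\kappa+\tilde O(m^{-1/2}),\qquad\kappa:=\tau^2\sqrt{\gamma/(1-\gamma)}. \tag{8}$$

*Lemma 2:*

1. We have $\Pr(|\theta-1|\le\eta)=O(m\eta)$, $E(h(\theta)\rho)^4\le m^C$, and
$$|\lambda|=2\sqrt{\gamma(1-\gamma)}\,\frac{\varphi(\zeta)}{\sigma\sqrt m}+\tilde O(m^{-1}).$$
2. The irregular configurations with $|\theta-1|\le\eta$ have negligible probability and negligible $\lambda$-measure.
3. Given $\omega$, we have $W=Rz\oplus W_1$ with $W_1\subset H:=\{z,y\}^\perp$. Relative to the uniform law on $(n-1)$-dimensional subspaces of $H$, the law of $W_1$ has a density with second moment at most $m^2$. It is invariant under the orthogonal maps of $H$ that preserve $H_B:=H\cap R^B$.

See Appendix II for the proof.

Next, let $t'$ be an independent copy of $t$, and let $\omega'$ be its configuration for the same matrix. Define

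$$x=(x_1,x_2,x_3,x_4)=m^{-1/2}(z\cdot z',\ y\cdot y',\ z\cdot y',\ y\cdot z'),$$

$$q_i=x_i/\sqrt m,\qquad\Omega=(1-q_1^2)^{-(m-n+2)/2}(1-q_2^2)^{-(n+2)/2}.$$

Let $Q$ be the projection onto $\operatorname{span}(z_B,z'_B)$, and put

$$a=\frac1{m^2}\Big(|z'_B|^2-\frac{(z_B\cdot z')^2}{|z_B|^2}\Big)\big(|y'_{B^c}|^2+|Qy'|^2\big),$$

$$\Pi_{\mathcal F}=\operatorname{diag}(1_B)-Q+\Pi_{\operatorname{span}(y'_{B^c}+Qy')}.$$

Define $a'$ and $\Pi_{\mathcal F'}$ by exchanging the two configurations. The symbol $\delta$ denotes the Dirac measure, in the sense specified in Appendix II.

*Lemma 3:* On $\{|q_1|,|q_2|<1\}$, the joint law of $(\omega,\omega')$ is $K\delta(x_3)\delta(x_4)$ times the product of the marginal laws, where

$$K=k_{n,m}\,\Omega\,aa'D,\qquad k_{n,m}=2\pi\gamma^{-2}\sqrt{\gamma(1-\gamma)}\,(1+O(m^{-1})).$$

The constant $k_{n,m}$ depends only on $n$ and $m$, and $0\le D\le n^2$. If $aa'\neq0$ and $|B\setminus B'|\ge cm$, then

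$$D=\frac{n(n-1)}{(d+1)(d+2)}(1+O(m^{-2})),\qquad d=n-\operatorname{tr}(\Pi_{\mathcal F}\Pi_{\mathcal F'}).$$

*Lemma 4:* The event that $\theta,\theta'\in[1-\eta,1+\eta]$ and $\max(|q_1|,|q_2|)>m^{-1/5}$ has negligible probability.

These two lemmas are proved in Appendices III and IV. They lead to the central estimate, which is proved in Appendix V.

*Proposition 1:*

$$E\operatorname{tr}(\nabla\tilde P^{\,T}\nabla T)=-4\kappa|\lambda|+\tilde O(m^{-1}), \tag{9}$$

$$E|\nabla\tilde P|^2=\frac{\kappa^2|\lambda|^2}{2\gamma^2(1-\gamma)^2}+\tilde O(m^{-3/2}). \tag{10}$$

By Lemma 1, $E|\nabla T|^2=32\gamma^2(1-\gamma)^2+O(m^{-1})$. The two gradients therefore attain equality, to leading order, in the Cauchy–Schwarz inequality. This gives the main result.

*Theorem 1:* Suppose that Assumption 1 holds and $1\le l\le n$. If (4) holds, then

$$P_l(A)=P(n,m,l)-\frac{\tau^2\varphi(\zeta)}{4\gamma(1-\gamma)^2\sigma\sqrt m}\,(T-ET)+R_l,\qquad ER_l^2=\tilde O(m^{-5/2}). \tag{11}$$

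If (4) fails, then $\operatorname{Var}P_l(A)\le e^{-c\log^2m}$.

*Proof:* The second assertion follows from (F4) and $0\le P_l\le1$. Suppose that (4) holds, and let $b=\kappa|\lambda|/(8\gamma^2(1-\gamma)^2)=O(m^{-1/2})$. By Lemma 1 and Proposition 1, the leading terms in $E|\nabla(\tilde P+bT)|^2$ cancel, and this expectation is $\tilde O(m^{-3/2})$.

The bounded function $\tilde P$ is locally Lipschitz outside the set where some $A_S$ has rank less than $l$. That algebraic set has codimension $n-l+1\ge2$, and the gradient is square integrable, so $\tilde P\in H^1$. Now (F2) gives $\operatorname{Var}(\tilde P+bT)=\tilde O(m^{-5/2})$.

By Lemma 2, $E(\tilde P-P_l)^2\le\Pr(|\theta-1|\le\eta)=O(m^{-9})$. The same lemma shows that $b$ differs from the positive coefficient in (11) by $\tilde O(m^{-1})$. Since $\operatorname{Var}T=O(m^{-1})$, both differences can be included in $R_l$. □

*Theorem 2:* Under Assumption 1,

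$$cm^{-2}\le\max_l\operatorname{Var}P_l(A)\le Cm^{-2}.$$

Under (4),

$$m^2\operatorname{Var}P_l(A)=s_*^2+\tilde O(m^{-1/4}),\qquad s_*=\frac{\tau^2\varphi(\zeta)}{\sqrt2\,(1-\gamma)\sigma}. \tag{12}$$

If $m\to\infty$ with $n-m\psi(l/m)=O(\sqrt m)$, then $m(P_l(A)-P(n,m,l))/s_*$ converges in distribution to $N(0,1)$.

*Proof:* By Lemma 1, the term containing $T$ in (11) has standard deviation $(s_*/m)(1+O(m^{-1}))$ and is asymptotically normal. The number $s_*$ is bounded above under (4), and it is bounded below when $\zeta$ is bounded. Finally, $\psi$ is locally Lipschitz, so $|n-m\psi(l/m)|\le C$ for some $l$. □

*Remark 1:* The variance of $P_l(A)$ is the covariance of two recovery events, averaged over all pairs of sign vectors. Theorem 2 thus gives the exact order of the average correlation on which the argument of [1] depends. It is also a central limit theorem for the face numbers of a randomly projected cross-polytope in the critical window.

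We now let the number of active sources vary. Suppose that the entries of $s^*$ are independent, and that each is nonzero with probability $\varepsilon$ and has a symmetric sign. Let $P^{(\varepsilon)}(A)$ be the recoverability probability given $A$.

*Theorem 3:* Let $A$ be standard Gaussian, fix $\varepsilon\in(0,1)$, and put $\tilde\sigma^2=\psi(1+\tau^2-\psi)$. If $m\to\infty$ and $(n-m\psi)/(\tilde\sigma\sqrt m)\to\tilde\zeta\in R$, then $m(P^{(\varepsilon)}(A)-EP^{(\varepsilon)}(A))$ converges in distribution, with convergence of the variance, to

$$N\Big(0,\ \frac{\tau^4\varphi(\tilde\zeta)^2}{2(1-\psi)^2\tilde\sigma^2}\Big).$$

*Proof:* Average Theorem 1 over the binomial law of $l$, taking the coefficient of $T-ET$ to be zero when (4) fails. By Minkowski's inequality, the averaged remainder has $L^2$ norm $\tilde O(m^{-5/4})$.

We have $\psi'=1+\tau^2-M_2$ and $\sigma^2+\varepsilon(1-\varepsilon)\psi'^2=\tilde\sigma^2$. By the binomial central limit theorem and bounded convergence, the average of $\varphi(\zeta)/\sigma$ tends to a convolution of two normal densities, which equals $\varphi(\tilde\zeta)/\tilde\sigma$. Lemma 1 completes the proof. □

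## IV. Examples

*Example 1:* Let $n=m/2$, and choose $l$ at the center of the window. Then $\varepsilon\approx0.193$, $\tau\approx0.877$, and $\sigma\approx0.500$. By (12), the estimate (1) has root-mean-square error about $0.87/m$ for large $m$. Direct simulation, with a new matrix and a new source vector in each trial, needs about $m^2/3$ trials for the same accuracy. The average over $k_0$ independent matrices proposed in [1, eq. (20)] has error about $0.87/(m\sqrt{k_0})$.

*Example 2:* The statistic $T$ is computed without solving any linear program. Under Assumption 1 and (4), the corrected estimate

$$P_l(A)+\frac{\tau^2\varphi(\zeta)}{4\gamma(1-\gamma)^2\sigma\sqrt m}\Big(T-\frac{2n(m-n)}{m(m+2)}\Big)$$

of $P(n,m,l)$ is unbiased and has root-mean-square error $\tilde O(m^{-5/4})$. For bounded $\zeta$, one corrected sample is therefore asymptotically more accurate than the average of any fixed number of uncorrected samples.

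## V. Concluding Remarks

For Gaussian mixing matrices of proportional dimensions, we have obtained the exact order, the variance constant, and the limit law of the error in (1) within the critical window. To leading order, a sample performs below average there when the diagonal of its row-space projection is less even than usual.

The proof uses the rotation invariance of the row space, and it does not cover the uniformly distributed entries simulated in [1]. It also does not give relative fluctuations far from the window, where the probability of success or of failure is exponentially small.

## Appendix I
## Proof of Lemma 1

The function $Y(u)=\sum_ju_j^4-3/(m+2)$ is a spherical harmonic of degree four. The moments of the uniform law on the sphere give

$$EY^2=\frac{24(m-1)}{(m+2)^2(m+4)(m+6)}.$$

The average of $u_j^4$ over the unit sphere of $W$ is $3\Pi_{jj}^2/(n(n+2))$. Since $T=\sum_j\Pi_{jj}^2-n^2/m$, we obtain the value of $ET$ and

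$$T-ET=\tfrac13n(n+2)\,E[Y(u)\mid W],$$

where $u$ is a uniform unit vector in $W$.

Let $u'$ be a second such vector, independent given $W$, and let $q=u\cdot u'$. The Funk–Hecke formula gives

$$E[Y(u)Y(u')]=EY^2\cdot E\,\frac{(m+2)(m+4)q^4-6(m+2)q^2+3}{m^2-1}.$$

Substituting $Eq^2=1/n$ and $Eq^4=3/(n(n+2))$ yields the variance.

Averaging over the unit sphere of $W$ commutes with rotations. On both the sphere and the Grassmannian, the Laplacian is the sum of the squares of the generators of the coordinate-plane rotations. Hence $T-ET$ is an eigenfunction with eigenvalue $-4(m+2)$, which gives $E|\nabla T|^2$.

For the normal approximation we follow [16]. If $U$ is the standardized $T$, integration by parts gives $E[Uf(U)]=E[f'(U)|\nabla T|^2]/E|\nabla T|^2$. By Stein's lemma, the total variation distance is at most

$$2E\big||\nabla T|^2-E|\nabla T|^2\big|\big/E|\nabla T|^2.$$

Differentiation of (2) gives

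$$\nabla T=4(I-\Pi)\operatorname{diag}(\Pi_{jj}-\gamma)\,\Pi. \tag{13}$$

Each of the three matrix factors has operator norm at most one, so $|\nabla T|$ is a $C$-Lipschitz function of $\Pi$. By (F2), its variance is $O(m^{-1})$. As $c\le E|\nabla T|^2\le C$, the distance is $O(m^{-1/2})$. □

## Appendix II
## Proof of Lemma 2

For a smooth map $\Psi$, the notation $\delta(\Psi)$ means the surface measure on the regular part of $\{\Psi=0\}$, divided by the Jacobian of $\Psi$. By the coarea formula, this measure may be evaluated by solving the equations for any suitable group of variables.

*Step 1: A formula for one or two configurations.* Fix $k\in\{1,2\}$ sign vectors. For each, fix $B$ and the signs of $\bar y$ on $B\setminus S$. The remaining parameters are $\theta>0$, the unit vector $\bar y\in R^B$, and $\bar z_{B^c}\in(-\theta,\theta)^{B^c}$.

With an additional unknown $w\in R^n$, conditions (5) become the square system $A\bar y=0$, $A^Tw=\bar z$. The Jacobian of the first equation in $\bar y$ is $\det(A_BA_B^T)^{1/2}$. That of the second in $(w,\theta,\bar z_{B^c})$ is $\det(A_BA_B^T)^{1/2}\|\bar y_{S^c}\|_1$.

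Collect the $k$ vectors $\bar y,\bar z,w$ in matrices $Y,Z,U$, and consider the region where these have rank $k$. The joint density of the parameters is

$$\int E\Big[\delta(AY)\,\delta(A^TU-Z)\prod\det(A_BA_B^T)\|\bar y_{S^c}\|_1\Big]dU,$$

where the product runs over the $k$ configurations.

The density of $AY$ at zero is $(2\pi)^{-nk/2}\det(Y^TY)^{-n/2}$. Given $AY=0$, the law of $A^TU$ at $Z$ is

$$\delta(Y^TZ)\det(Y^TY)^{k/2}\,\frac{\exp(-\frac12\operatorname{tr}[Z^TZ(U^TU)^{-1}])}{(2\pi)^{k(m-k)/2}\det(U^TU)^{(m-k)/2}}.$$

Given both equations, in a suitable orthonormal basis of $R^n$,

$$A^T=[\,Z(U^TU)^{-1/2},\ G\,],$$

where the $n-k$ columns of $G$ are independent standard Gaussian vectors in $\operatorname{span}(Y)^\perp$.

Let $\mathcal E$ be the orthogonal complement in $R^B$ of $\bar y$ and the columns of $Z_B$. It has dimension $n-k$. Let $G_{\mathcal E}$ be the square matrix of coordinates of $\Pi_{\mathcal E}G$ in an orthonormal basis. Gram–Schmidt orthogonalization gives

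$$\det(A_BA_B^T)=\det(Z_B^TZ_B)\det(G_{\mathcal E})^2/\det(U^TU).$$

The integral over $U$ is now an inverse Wishart integral:

$$\int\frac{e^{-\frac12\operatorname{tr}[Z^TZ(U^TU)^{-1}]}}{\det(U^TU)^{(m+k)/2}}dU=\frac{\pi^{nk/2}\,2^{k(m-n+k)/2}\,\Gamma_k(\frac{m-n+k}2)}{\Gamma_k(\frac n2)\det(Z^TZ)^{(m-n+k)/2}},$$

where $\Gamma_1=\Gamma$ and $\Gamma_2(s)=\sqrt\pi\,\Gamma(s)\Gamma(s-\frac12)$. The joint density is therefore

$$\frac{c_k\,\delta(Y^TZ)\prod[\det(Z_B^TZ_B)\|\bar y_{S^c}\|_1]}{\det(Y^TY)^{(n-k)/2}\det(Z^TZ)^{(m-n+k)/2}}\ E\prod\det(G_{\mathcal E})^2, \tag{14}$$

with $c_k=2^{-k(n-k)}\pi^{-k(m-k)/2}\,\Gamma_k(\frac{m-n+k}2)/\Gamma_k(\frac n2)$.

For $k=1$, we have $\mathcal E=H_B$ and $E\det(G_{\mathcal E})^2=(n-1)!$. The duplication formula reduces (14) to

$$\pi^{-m/2}\,\Gamma(\tfrac{n+1}2)\Gamma(\tfrac{m-n+1}2)\,\delta(\bar y\cdot\bar z)\,\frac{|\bar z_B|^2\|\bar y_{S^c}\|_1}{|\bar z|^{m-n+1}}. \tag{15}$$

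Inserting a function of $A$ into the calculation shows that, given $\omega$, the space $W_1$ is spanned by $\Pi_HG$, with the law of $G$ weighted by $\det(G_{\mathcal E})^2/(n-1)!$. This weight has second moment $n(n+1)/2$ and has the required invariance. Part 3 follows.

*Step 2: A Gaussian representation.* Fix $\theta\in[1-\eta,1+\eta]$ and let

$$\mathcal C_\theta(t)=\{u:t\cdot u+\theta\|u_{S^c}\|_1\le0\}.$$

Its polar cone is generated by the vectors $\bar z$ with $\bar z_S=t$ and $\|\bar z_{S^c}\|_\infty\le\theta$. Decompose a standard Gaussian vector as $g=u+\hat r\bar z$, where $u=\Pi_{\mathcal C_\theta(t)}g$.

On $\mathcal H=\{|\operatorname{supp}u|=n+1\}$, the vectors $\bar y=u/|u|$ and $\bar z$ define a configuration $\omega_g$. For a fixed support and fixed signs, $u$ ranges over an $n$-dimensional face and $\hat r\bar z$ over its normal cone. In the coordinates $s=|u|$, $\bar y$, $\hat r$, $\bar z_{B^c}$, the Gaussian density is

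$$(2\pi)^{-m/2}|\bar z_B|^2\delta(\bar y\cdot\bar z)\,s^{n-1}e^{-s^2/2}\,\hat r^{m-n-1}e^{-\hat r^2|\bar z|^2/2}.$$

Multiplying by $2\hat r\|u_{S^c}\|_1$ and integrating over $s$ and $\hat r$ gives exactly (15). Thus, for $f$ supported on $|\theta-1|\le\eta$,

$$Ef(\omega)=2\int E[\hat r\|u_{S^c}\|_1f(\omega_g);\mathcal H]\,d\theta,$$

$$\int f\,d\lambda=\frac2m\int h(\theta)\,E[|u||g-u|f(\omega_g);\mathcal H]\,d\theta. \tag{16}$$

Both $\hat r\|u_{S^c}\|_1$ and $|u||g-u|$ are at most $C|g|^2$. In particular, $\Pr(|\theta-1|\le\eta)=O(m\eta)$.

*Step 3: Regularity.* Put

$$N(r)=\#\{j\notin S:|g_j|>r\theta\},\qquad R(r)=\sum_{j\notin S}(|g_j|-r\theta)_+.$$

When positive, $\hat r$ solves $lr-\theta R(r)=t\cdot g$. The left side has slope $l+\theta^2N(r)\ge l$. By (3), the two sides differ by $\tilde O(\sqrt m)$ at $r=\tau$, w.o.p. Hence $\hat r=\tau+\tilde O(m^{-1/2})$ w.o.p.

We have $u_j=g_j-\hat rt_j$ on $S$, and $u_j=\operatorname{sign}(g_j)(|g_j|-\hat r\theta)_+$ elsewhere. Replace $(\hat r,\theta)$ by $(\tau,1)$, truncate the $g_j$ at $\log m$, and apply (F1) and (3). W.o.p., up to errors $\tilde O(m^{-1/2})$,

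$$\langle u^2\rangle=\psi,\quad\langle(g-u)^2\rangle=1-\psi,\quad\langle(g-u)^3u\rangle=0,\quad\langle(g-u)u^3\rangle=-\tau^2\psi. \tag{17}$$

Since $\psi=\gamma+\tilde O(m^{-1/2})$, this proves (R2). The same argument proves (R1).

For a sufficiently small $c$, w.o.p. every interval of length $c$ contains fewer than $\varepsilon(1-\gamma)m/4$ of the numbers $t_jg_j$, $j\in S$. This gives (R3). Part 2 now follows from Step 2.

*Step 4: The mass of $\lambda$.* Let $k=n+1-l$, and let $\varphi_l$ be the $N(0,l)$ density. The variable $t\cdot g$ is independent of $N$ and $R$. Changing variables from $t\cdot g$ to $\hat r$ gives

$$\Pr(\mathcal H)=(l+\theta^2k)\int_0^\infty\Pr(N(r)=k)\,E[\varphi_l(lr-\theta R(r))\mid N(r)=k]\,dr.$$

By Step 3, only $r=\tau+s/\sqrt m$ with $s=\tilde O(1)$ matters. In this range, (3) gives

$$k-EN(r)=\sqrt m(\sigma\zeta+\tau\psi s)+\tilde O(1),\qquad lr-\theta ER(r)=\sqrt m\,\psi s+\tilde O(1).$$

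The variable $N(r)$ is binomial. Given $N(r)=k$, the variable $R(r)$ is a sum of $k$ independent, identically distributed variables with bounded third moments and variance at least $c$. Apply the de Moivre–Laplace theorem to the first factor of the integrand and the Berry–Esseen theorem to the second. Each factor is $O(m^{-1/2})$, and each error is $O(m^{-1})$. The integrand is therefore

$$m^{-1}f(\sigma\zeta+\tau\psi s,\ \psi s)+\tilde O(m^{-3/2}).$$

Here $f$ is the density of the centered normal vector $(N_*,R_*)$ whose covariance is that of $m^{-1/2}(N(\tau),R(\tau)+t\cdot g)$ at $\theta=1$.

It follows that $\sqrt m\Pr(\mathcal H)$ is, up to $\tilde O(m^{-1/2})$, the density of $N_*-\tau R_*$ at $\sigma\zeta$. The variance of this variable is

$$\varepsilon\tau^2+(1-\varepsilon)(M_0-2\tau M_1+\tau^2M_2-M_2^2)=\sigma^2.$$

Equations (16) and (17) now give the formula for $|\lambda|$.

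Finally, $A\bar y=0$ implies $\|\bar y_{S^c}\|_1^{-1}\le1+|A|\,|A_S^+|$, where $A_S^+$ is the pseudoinverse. The quantity $|A_S^+|^2$ is a sum of $l$ variables, each distributed as $1/\chi^2_{n-l+1}$. Since $h\le m^{10}$ and $|\bar z|\le2\sqrt m$ when $h(\theta)\ne0$, we get $E(h(\theta)\rho)^4\le m^C$. □

## Appendix III
## Proof of Lemma 3

We evaluate the expectation in (14) for $k=2$. There is an orthogonal decomposition

$$R^B=\mathcal E\oplus Ry\oplus\operatorname{span}(z_B,z'_B).$$

The columns of $G$ have covariance $I-\Pi_{\operatorname{span}(y,y')}$. The compression of this matrix to $\mathcal E$ has determinant

$$\Delta_{\mathcal E}=1-\frac{|\Pi_{\mathcal E}y'|^2}{m(1-q_2^2)}=\frac{|y'_{B^c}|^2+|Qy'|^2}{m(1-q_2^2)}.$$

Hence $E\det(G_{\mathcal E})^2=(n-2)!\,\Delta_{\mathcal E}$. Define

$$D=\frac{E[\det(G_{\mathcal E})^2\det(G_{\mathcal E'})^2]}{E\det(G_{\mathcal E})^2\;E\det(G_{\mathcal E'})^2},$$

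with $D=0$ if the denominator vanishes. Divide (14) by the two marginal densities, and use

$$|\bar z||\bar z'|\,\delta(\bar z\cdot\bar y')\delta(\bar y\cdot\bar z')=m\,\delta(x_3)\delta(x_4).$$

This gives $K=k_{n,m}\Omega aa'D$ with

$$k_{n,m}=\frac{mc_2}{(n-1)^2c_1^2}=\frac{4\pi m\,\Gamma(\frac{m-n+2}2)\Gamma(\frac n2)}{(n-1)^2\,\Gamma(\frac{m-n+1}2)\Gamma(\frac{n-1}2)}.$$

Stirling's formula gives the stated estimate of this constant.

To compute $D$, pass to canonical coordinates. The $i$th rows of the two matrices are then standard Gaussian vectors with correlation $r_i$, and different pairs of rows are independent. A squared determinant is a quadratic form in each row. By Wick's formula, $D$ is therefore affine in each $r_i^2$.

Suppose that $\xi$ of the $r_i$ equal zero and the others equal one. Orthogonalizing the common rows first gives

$$D=\prod_{j=\xi+1}^{n-2}\frac{E(\chi_j^2)^2}{(E\chi_j^2)^2}=\frac{n(n-1)}{(\xi+1)(\xi+2)}.$$

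In general, $D$ is the expectation of this expression when $\xi$ is a sum of independent Bernoulli variables with means $1-r_i^2$. In particular, $D\le n^2$.

The space $\mathcal F=\mathcal E+\operatorname{span}(y,y')$ has the projection $\Pi_{\mathcal F}$ defined in Section III. The $r_i$ are the cosines of the principal angles between $\mathcal F$ and $\mathcal F'$ after their common plane $\operatorname{span}(y,y')$ is removed. Hence $E\xi=d$.

The two projections differ from $\operatorname{diag}(1_B)$ and $\operatorname{diag}(1_{B'})$ by matrices of bounded rank and norm. Thus all but boundedly many $r_i$ equal 0 or 1. It follows that $|\xi-d|\le C$ and $d=|B\setminus B'|+O(1)$. Taylor expansion about $d$ completes the proof. □

## Appendix IV
## Proof of Lemma 4

By Lemma 2, we may fix a regular $\omega$. By its part 3 and the Cauchy–Schwarz inequality, we may also take $W_1$ to be uniform in $H$. The vector $t'$ is independent of $(\omega,W)$. By (R1) and (F1), w.o.p.,

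$$|t'\cdot z|+|t'\cdot y|=\tilde O(\sqrt m),\qquad|z_{S'}|^2\ge cm,\qquad\sum_{j\notin S',\,|y_j|\le C}y_j^2\ge cm. \tag{18}$$

Fix such a $t'$. If $|\theta'-1|\le\eta$, then $z'$ lies in the polar cone $\mathcal K_1$ of $\mathcal C_{1+\eta}(t')$, and $y'$ lies in $\mathcal K_2=\mathcal C_{1-\eta}(t')$.

Let $(\mathcal K,e,k)$ be either $(\mathcal K_1,z,m-n)$ or $(\mathcal K_2,y,n)$. We claim that

$$|\Pi_{\mathcal K}(\pm e)|^2\le(1-c)m, \tag{19}$$

and that for each fixed $b_0$ there is $c_1>0$ with

$$E|\Pi_{\mathcal K}(g+be)|^2\le k+(1-c_1)b^2m+\tilde O(\sqrt m),\qquad|b|\le b_0. \tag{20}$$

We use the fact that $|\Pi_{\mathcal K}v|$ is the distance from $v$ to the polar cone $\mathcal K^\circ$.

*The cone $\mathcal K_1$.* Let $z^\circ$ be the projection of $z$ onto $R^{S'}\cap t'^\perp$. This subspace is contained in $\mathcal K_1^\circ$, and $|z^\circ|^2\ge cm$ by (18). Comparison with $\pm z^\circ$ gives (19). Comparison with $\Pi_{\mathcal K_1^\circ}g+bz^\circ$ gives

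$$|\Pi_{\mathcal K_1}(g+bz)|\le|\Pi_{\mathcal K_1}g+b(z-z^\circ)|.$$

By (17), $E|\Pi_{\mathcal K_1}g|^2=m-n+\tilde O(\sqrt m)$. By symmetry, $E\Pi_{\mathcal K_1}g$ is a bounded multiple of $t'$. Squaring and using (18) gives (20).

*The cone $\mathcal K_2$.* For every $r\ge0$,

$$|\Pi_{\mathcal K_2}v|^2\le\sum_{j\in S'}(v_j-rt'_j)^2+\sum_{j\notin S'}(|v_j|-r(1-\eta))_+^2.$$

For $v=\pm y$, the right side is at most $m-2r\|y_{S'^c}\|_1+r^2m+\tilde O(\sqrt m)$. A small constant $r$ gives (19).

For (20), take $r=\tau$. The even function $f(s)=E(|g_1+s|-\tau)_+^2$ satisfies $f''(s)=2\Pr(|g_1+s|>\tau)<2$. Thus $f(s)\le M_2+s^2$ everywhere, and $f(s)\le M_2+(1-c)s^2$ on any fixed bounded interval. Summing and using (18) and (4) gives (20).

*The escape estimate.* Consider the unit vectors $v\in\mathcal K\cap(H\oplus Re)$ for which $q=v\cdot e/\sqrt m$ satisfies $|q|\ge m^{-1/5}$. Let $\mathcal S$ be the set of the vectors $\Pi_Hv/\sqrt{1-q^2}$. By (19), $q^2\le1-c$. Hence $b=q\sqrt{k/(m(1-q^2))}$ is bounded in modulus by a constant $b_0$.

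Gaussian concentration and a grid in $b$ show that

$$\varrho=\sup_{|b|\le b_0}\big(|\Pi_{\mathcal K}(g+be)|-E|\Pi_{\mathcal K}(g+be)|\big)_+$$

has mean $\tilde O(1)$. Since $b^2m\ge cm^{3/5}$, (20) yields

$$g\cdot v\le|\Pi_{\mathcal K}(g+be)|-bq\sqrt m\le\sqrt{k(1-q^2)}-cq^2\sqrt m+\varrho.$$

Also $|g\cdot\Pi_Hv-g\cdot v|\le|g\cdot e|/\sqrt m$. Therefore $E\sup_{v\in\mathcal S}g\cdot v\le\sqrt k-cm^{1/10}$.

If $|q_1|>m^{-1/5}$, then $W_1$ meets the set $\mathcal S$ of the first case. If $|q_2|>m^{-1/5}$, then $H\cap W_1^\perp$ meets that of the second case. In each case the subspace is uniform of codimension $k-1$ in $H$. By (F3), both events are negligible. □

## Appendix V
## Proof of Proposition 1

*Proof of (9).* By (6), (7), and (13), the left side of (9) equals

$$-4\int\sum_jy_jz_j\,E[\Pi_{jj}\mid\omega]\,d\lambda.$$

The invariance in Lemma 2 gives $E[\Pi_{W_1}\mid\omega]=b_1\Pi_{H_B}+b_2(\Pi_H-\Pi_{H_B})$ for some scalars $b_1,b_2$.

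Under the uniform law, (F2) shows that $\operatorname{tr}(\Pi_{W_1}\Pi_{H_B})=(n-1)^2/(m-2)+\tilde O(1)$ w.o.p. By the Cauchy–Schwarz inequality, this also holds given $\omega$. Together with $\operatorname{tr}\Pi_{W_1}=n-1$, it yields $b_1,b_2=\gamma+\tilde O(m^{-1})$. Moreover,

$$\Pi=\frac{zz^T}m+\Pi_{W_1},\qquad\Pi_H=I-\frac{zz^T+yy^T}m,\qquad\Pi_{H_B}=\operatorname{diag}(1_B)-\frac{yy^T}m-\frac{z_Bz_B^T}{|z_B|^2}.$$

For a regular configuration, the integrand is therefore $(1-\gamma)\alpha-\gamma\beta+\tilde O(m^{-1})$. For every configuration, its modulus is at most $m$. Now (8) and Lemma 2 give (9).

*Proof of (10).* By (7),

$$E|\nabla\tilde P|^2=m\,E[h(\theta)h(\theta')\rho\rho'x_1x_2].$$

*Step 1: Removal of exceptional pairs.* Put $V=R^{S\setminus B'}\cap t^\perp$ and $V'=R^{S'\setminus B}\cap t'^\perp$. Let $\mathcal G=O(V)\times O(V')$ act on $(y,y')$, leaving all other data fixed. This action preserves $x_1$, $x_2$, and $\Omega$. By (15), it also preserves $\Lambda=\lambda\otimes\lambda$. In addition, $\Lambda$ is invariant under signed permutations of the coordinates of $\omega'$.

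Let $\mathcal A$ be the $\mathcal G$-invariant set of pairs satisfying the following conditions.

- $|q_1|,|q_2|\le m^{-1/5}$.
- Each of $\dim V$, $|\Pi_Vy|^2$, $|\Pi_Vz'|^2$, and $|z_B|^2$ is at least $cm$.
- The entries of $z$, and those of $y$ outside $S\setminus B'$, are at most $C\log m$ in modulus.
- The last two conditions also hold with $\omega$ and $\omega'$ exchanged.

The event that $h(\theta)h(\theta')\ne0$ and the pair is outside $\mathcal A$ is negligible. To see this, use Lemmas 2 and 4 and the independence of $t$ and $\omega'$. For regular $\omega'$, (F1) gives $|S\setminus B'|\ge\varepsilon(1-\gamma)m/2$ and $|\Pi_Vz'|^2\ge cm$ w.o.p. Property (R3) then bounds $|\Pi_Vy|$ from below.

Since $|x_1x_2|\le m$ and $E(h(\theta)\rho)^4\le m^C$, Hölder's inequality and Lemma 3 give

$$E|\nabla\tilde P|^2=m\int_{\mathcal A}x_1x_2K\,\delta(x_3)\delta(x_4)\,d\Lambda+\text{negligible}. \tag{21}$$

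Note that $a,a'\le1$, so $K\le Cm^2\Omega$.

*Step 2: Integrability of $\Omega$.* Let $\mathcal B$ be the set of pairs for which all entries of $z,y,z',y'$ are at most $C'\log m$ in modulus, where $C'$ is large. Fix such a pair, and apply a uniform permutation $\varpi$ and independent uniform signs to $\omega'$.

Given $\varpi$, the vector $(x_1,x_2)$ is a sum of fixed vectors with independent signs. Its Laplace transform is at most that of a normal vector with the same covariance. By (6) and (F1), this covariance is within any fixed distance of the identity, except with probability $Ce^{-cm/\log^8m}$.

On $\{|q_1|,|q_2|\le m^{-1/5}\}$, for some fixed $p>1$,

$$\Omega^p\le\exp\big(\tfrac12(1-c)(x_1^2+x_2^2)\big)\le\exp(m^{3/5}).$$

Use the first bound for the good permutations and the second for the others. The average over signed permutations then satisfies

$$E[\Omega^p;\ |q_1|,|q_2|\le m^{-1/5}]\le C. \tag{22}$$

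Hence $\int_{\mathcal A\cap\mathcal B}\Omega^pd\Lambda\le C|\lambda|^2$. A uniform element of $\mathcal G$ maps any pair of $\mathcal A$ into $\mathcal B$ w.o.p. Therefore $\int_{\mathcal A\setminus\mathcal B}\Omega\,d\Lambda$ is a negligible fraction of $\int_{\mathcal A}\Omega\,d\Lambda$. By Hölder's inequality,

$$\int_{\mathcal A}\Omega\,d\Lambda\le C|\lambda|^2,\qquad\int_{\mathcal A\cap\mathcal N}\Omega\,d\Lambda\ \text{ is negligible whenever }\Lambda(\mathcal N)\text{ is}. \tag{23}$$

*Step 3: The Dirac factors.* Apply a uniform element of $\mathcal G$ to a pair in $\mathcal A$. Then $x_3$ and $x_4$ are independent. Each is a constant plus $bU$, where $b\ge c\sqrt m$ and $U$ is a coordinate of a uniform unit vector in some dimension $N\in[cm,m]$.

With $\nu=N/2-1$, we have $Ee^{isU}=\Gamma(\nu+1)(2/s)^\nu J_\nu(s)$ for $s>0$. For $s\le\nu$, the product formula for the Bessel function bounds the modulus by $e^{-s^2/(2N)}$. For $s>\nu$, the inequality $|J_\nu|\le1$ bounds it by $C\sqrt\nu\,(2\nu/(es))^\nu$.

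Thus the characteristic functions of $x_3$ and $x_4$ have bounded $L^1$ norms, and their tails outside $[-\log m,\log m]$ are negligible in $L^1$. Put

$$\delta_*(s)=\frac1{2\pi}\int_{-\log m}^{\log m}e^{ius}du.$$

Fourier inversion shows that, for every $\mathcal G$-invariant $f$ supported in $\mathcal A$,

$$\begin{aligned}\int|f|\,\delta(x_3)\delta(x_4)\,d\Lambda&\le C\int|f|\,d\Lambda,\\ \Big|\int f\,[\delta(x_3)\delta(x_4)-\delta_*(x_3)\delta_*(x_4)]\,d\Lambda\Big|&\le\text{negligible}\cdot\int|f|\,d\Lambda.\end{aligned} \tag{24}$$

*Step 4: Expansion of $K$.* The *even statistics* are

$$\langle f1_{B'}\rangle-\langle f\rangle\langle1_{B'}\rangle,\qquad f\in\{1_B,\ z^2,\ z^21_B,\ y^2,\ zy\},$$

together with those obtained by exchanging $\omega$ and $\omega'$. The *odd statistics* are $m^{-1/2}f\cdot f'$ with $f\in\{z_B,z_{B^c},y\}$ and $f'\in\{z'_{B'},z'_{B'^c},y'\}$, omitting the pairs $(z_{B^c},y')$ and $(y,z'_{B'^c})$. All these statistics are $\mathcal G$-invariant.

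Let $\mathcal A_0\subset\mathcal A$ be the set where the even statistics are at most $m^{-1/2}\log^{10}m$ and the odd ones at most $\log^{10}m$ in modulus. By (F1), a regular pair lies in $\mathcal A_0$ w.o.p. after a uniform signed permutation of $\omega'$. By (23) and (24), we may therefore replace $\mathcal A$ by $\mathcal A_0$ in (21).

Consider a pair in $\mathcal A_0$ with $x_3=x_4=0$. The sets $B$ and $B'$ divide the coordinates into four blocks. On each block, every inner product among $z,y,z',y'$, divided by $m$, is within $\tilde O(m^{-1/2})$ of a value depending only on $n,m,|z_B|,|z'_{B'}|$. In particular, to this accuracy,

$$|z'_B|^2/m=\gamma,\qquad|y'_{B^c}|^2/m=1-\gamma,\qquad|B\setminus B'|/m=\gamma(1-\gamma).$$

The difference $d-|B\setminus B'|$ is a rational function of these normalized inner products, with denominators bounded away from zero. It therefore equals $c_0+\tilde O(m^{-1/2})$, where $c_0$ is bounded and depends only on $n,m,|z_B|,|z'_{B'}|$. Consequently,

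$$D=\frac{n(n-1)}{|B\setminus B'|^2}\Big(1-\frac{2c_0+3}{\gamma(1-\gamma)m}+\tilde O(m^{-3/2})\Big).$$

We also have

$$|Qy'|^2=\frac{(z_B\cdot y')^2}{|z_B|^2}+\frac{(z'_B\cdot y')^2}{|z'_B|^2}+\tilde O(m^{-1/2}).$$

Taylor expansion of the factors in Lemma 3 now gives

$$K=2\pi\sqrt{\gamma(1-\gamma)}\;k_*\,e^{(1-\gamma)x_1^2/2+\gamma x_2^2/2}\Big(1+L_1+L_2+\frac{L_3}m+\tilde O(m^{-3/2})\Big).$$

Here $k_*=1+O(m^{-1})$, and $L_1$ and $L_2$ are a linear and a quadratic form in the even statistics. The term $L_3$ is a linear combination of $x_1^4$, $x_2^4$, and the squares of

$$x_1,\quad x_2,\quad\frac{z_B\cdot z'}{\sqrt m},\quad\frac{z\cdot z'_{B'}}{\sqrt m},\quad\frac{z_B\cdot y'}{\sqrt m},\quad\frac{y\cdot z'_{B'}}{\sqrt m}. \tag{25}$$

The number $k_*$ and all coefficients are bounded and depend only on $n,m,|z_B|,|z'_{B'}|$. The expression without its error term is thus $\mathcal G$-invariant. Define

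$$F(x)=2\pi\sqrt{\gamma(1-\gamma)}\;x_1x_2\,e^{(1-\gamma)x_1^2/2+\gamma x_2^2/2}\,\delta_*(x_3)\delta_*(x_4).$$

By (23), (24), and $|\lambda|^2=O(m^{-1})$,

$$E|\nabla\tilde P|^2=m\int_{\mathcal A_0}k_*F(x)\Big(1+L_1+L_2+\frac{L_3}m\Big)d\Lambda+\tilde O(m^{-3/2}). \tag{26}$$

The integrand is $\tilde O(\Omega)$, so (23) allows us to discard the irregular pairs.

*Step 5: Averaging over signs.* Fix a regular pair and apply a uniform signed permutation to $\omega'$. Then $x=m^{-1/2}\sum_j\pm v_j$ with independent signs, where

$$v_j=(z_jz'_{\varpi(j)},\ y_jy'_{\varpi(j)},\ z_jy'_{\varpi(j)},\ y_jz'_{\varpi(j)}).$$

Let $\mathcal P$ be the set of permutations for which $m^{-1}\sum_jf_jf'_{\varpi(j)}$ is within $m^{-1/2}\log^{10}m$ of $\langle f\rangle\langle f'\rangle$, for all monomials $f$ in $(1_B,z,y)$ and $f'$ in $(1_{B'},z',y')$ of degree at most four. By (F1), $\varpi\in\mathcal P$ w.o.p.

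We may replace the indicator of $\mathcal A_0$ by that of $\mathcal P$ at negligible cost. On $\mathcal A_0\setminus\mathcal P$, this follows from (22) and Hölder's inequality. On $\mathcal P\setminus\mathcal A_0$, it follows from Hölder's inequality because, as in Step 2, the integrand has conditional $p$th moment at most $m^C$ for $\varpi\in\mathcal P$.

Put $b=(u_1,u_2,iu_3,iu_4)$. Then $F(x)=\int e^{b\cdot x}\mu(du)$, where

$$\mu(du)=\frac{u_1u_2}{(2\pi)^2\gamma(1-\gamma)}\exp\Big(-\frac{u_1^2}{2(1-\gamma)}-\frac{u_2^2}{2\gamma}\Big)1_{\{|u_3|,|u_4|\le\log m\}}\,du.$$

This signed measure is odd in each of $u_1,u_2$ and even in each of $u_3,u_4$.

Write $\langle vv^T\rangle=I+\Delta$. For $\varpi\in\mathcal P$, we have $\Delta=\tilde O(m^{-1/2})$, and the sign average of $|e^{b\cdot x}|$ is at most $\exp((\frac12+o(1))(u_1^2+u_2^2))$. The region $\max(|u_1|,|u_2|)>\log m$ therefore contributes negligibly, even with a factor $m^C$. In the remaining region,

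$$\begin{aligned}E[e^{b\cdot x}\mid\varpi]&=\prod_j\cosh\frac{b\cdot v_j}{\sqrt m}\\ &=e^{b\cdot b/2}\Big(1+\frac{b^T\Delta b}2+\frac{(b^T\Delta b)^2}8-\frac{\langle(b\cdot v)^4\rangle}{12m}+\tilde O(m^{-3/2})\Big).\end{aligned} \tag{27}$$

The measure $e^{b\cdot b/2}\mu(du)$ has bounded total variation. For a fixed polynomial $f$,

$$\int f(b)e^{b\cdot b/2}\mu(du)=\frac{E[u_1u_2f(b)]}{\gamma(1-\gamma)}+\text{negligible}. \tag{28}$$

On the right, the $u_i$ are independent centered normal variables with variances $(1-\gamma)/\gamma$, $\gamma/(1-\gamma)$, $1$, $1$. By parity, the only monomials of degree at most four that contribute are $b_1b_2$, $b_1^3b_2$, $b_1b_2^3$, $b_1b_2b_3^2$, and $b_1b_2b_4^2$. In particular,

$$E[F\mid\varpi]=\frac{\Delta_{12}}{\gamma(1-\gamma)}+\tilde O(m^{-1}),\qquad\varpi\in\mathcal P. \tag{29}$$

*Step 6: Averaging over permutations.* The restriction to $\mathcal P$ changes the means of the polynomial expressions below only negligibly. Write $\operatorname{cov}(f,g)=\langle fg\rangle-\langle f\rangle\langle g\rangle$. We use the identity [20]

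$$\operatorname{Cov}\Big(\frac1m\sum_jf_jf'_{\varpi(j)},\ \frac1m\sum_jg_jg'_{\varpi(j)}\Big)=\frac{\operatorname{cov}(f,g)\operatorname{cov}(f',g')}{m-1}. \tag{30}$$

First we show that $L_1$, $L_2$, and $L_3/m$ each contribute $\tilde O(m^{-3/2})$.

- Every even statistic has $1_B$ or $1_{B'}$ as one of its two factors. By (6), $\operatorname{cov}(1_B,zy)=\operatorname{cov}(1_{B'},z'y')=0$. Hence $E[L_1\Delta_{12}]=0$ by (30), and (29) gives the bound for $L_1$.
- The term $L_2$ is $\tilde O(m^{-1})$ and does not depend on the signs. By (29), $E[F\mid\varpi]=\tilde O(m^{-1/2})$.
- Let $X$ be one of the variables (25). By (6), its conditional covariance with three of the four $x_i$ is $\tilde O(m^{-1/2})$. As in (27), for complex $|s|\le1$,
$$E[e^{b\cdot x+sX}\mid\varpi]=\exp(\tfrac12b\cdot b+d_1sb_i+d_2s^2)(1+\tilde O(m^{-1/2})),$$
with a single index $i$ and bounded $d_1,d_2$. By Cauchy's formula in $s$, for $k=2,4$,
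$$E[X^ke^{b\cdot x}\mid\varpi]=e^{b\cdot b/2}\big(f_k(b_i)+\tilde O(m^{-1/2})\big),$$
where $f_k$ is an even polynomial. Its contribution to (28) vanishes. Hence $E[L_3F\mid\varpi]=\tilde O(m^{-1/2})$.

It remains to average (27). By (6), $E\Delta=0$. The contributing part of $E\langle(b\cdot v)^4\rangle$ is

$$f_*(b)=4\alpha\alpha'b_1^3b_2+4\beta\beta'b_1b_2^3+12b_1b_2(\alpha\beta'b_3^2+\beta\alpha'b_4^2).$$

In $(b^T\Delta b)^2$, the coefficients of the same four monomials are

$$4\Delta_{11}\Delta_{12},\quad4\Delta_{22}\Delta_{12},\quad4\Delta_{12}\Delta_{33}+8\Delta_{13}\Delta_{23},\quad4\Delta_{12}\Delta_{44}+8\Delta_{14}\Delta_{24}.$$

We have $\operatorname{cov}(z^2,zy)=\alpha$ and $\operatorname{cov}(y^2,zy)=\beta$. By (30), the contributing part of $E(b^T\Delta b)^2$ is therefore $f_*(b)/(m-1)$. Since $\frac18-\frac1{12}=\frac1{24}$, (28) gives

$$\begin{aligned}E[F;\mathcal P]&=\frac{E[u_1u_2f_*(b)]}{24m\gamma(1-\gamma)}+\tilde O(m^{-3/2})\\ &=\frac{\frac{1-\gamma}\gamma\alpha\alpha'+\frac\gamma{1-\gamma}\beta\beta'-\alpha\beta'-\beta\alpha'}{2m\gamma(1-\gamma)}+\tilde O(m^{-3/2})\\ &=\frac{((1-\gamma)\alpha-\gamma\beta)((1-\gamma)\alpha'-\gamma\beta')}{2m\gamma^2(1-\gamma)^2}+\tilde O(m^{-3/2}).\end{aligned}$$

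By (8), the last numerator is $\kappa^2+\tilde O(m^{-1/2})$. Substitution in (26), with $|\lambda|^2=O(m^{-1})$, proves (10). □
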